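\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\head}[1]{\par\medskip\textsc{#1.}}
\newcommand{\done}{$\Box$\par\medskip}
\begin{document}

\title{Alphabet thresholds for unshuffling fields\\ of distinct lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Messages made of $M$ shuffled chunks, each opening with a random tag from an
alphabet of size $q$, are known to admit unshuffling when $q \gg M^3$. We
determine how far this condition can be relaxed when chunk lengths are distinct
but otherwise arbitrary, and payloads and chunk orders are independent and
uniform. Given the tags and lengths, or enough messages to learn them, the
threshold for a typical message is $q = (M!)^{1/M} \sim M/e$. Across a window of
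bounded width, exact recovery gives way to recovery of only $o(M)$ chunk
boundaries. If $q \ge (1+\varepsilon)M/e$, a corpus of
$N \ge C_\varepsilon \log(qL)$ messages of length $L$ and unknown format can be
perfectly unshuffled with high probability if and only if
$q \gg \min(M^2,\sqrt{MN})$. These thresholds are information-theoretic.
\end{abstract}

\begin{IEEEkeywords}
format reverse engineering, information theory, sharp thresholds,
anti-concentration
\end{IEEEkeywords}

\section{\label{sec:Intro}Introduction}

A parser for a chunked data format navigates by tags: the tag at the head of a
chunk says what the chunk is, and hence where the next one starts. A reverse
engineer has messages but no parser. Huntsman \cite{Huntsman} gave the name
\emph{unshuffling} to the task of bringing their chunks into a common order, and
proposed a probabilistic model for it. In its \emph{restricted prefix} case,
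each of $N$ messages of length $L$ consists of the same $M$ chunks, and each
chunk opens with a conserved tag drawn at random from $q$ symbols. His theorem
for this case, which is stated informally, gives perfect unshuffling with high
probability when $M^3 \ll 2q$.

That condition guards against chunks with equal tags. A single birthday bound
already replaces $M^3$ by $M^2$, and for chunks of equal length nothing more can
be gained in general (\S\ref{sec:CorpusRemarks}). When lengths differ, however,
a parser that mistakes one chunk for another jumps to the wrong place and seldom
recovers. We show that unshuffling then survives until there are $e$ chunks per
symbol, and no further. For example, with one-byte tags we have $M^3=2q$ at
$M=8$, whereas the threshold found here is crossed at $M=692$.

We assume that the chunk lengths are distinct, and impose no other condition on
them. We also assume that payloads and chunk orders are independent and uniform.
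Write
\begin{equation}
q_* := (M!)^{1/M} = \frac{M}{e} + \frac{\log(2\pi M)}{2e} + o(1).
\end{equation}
As $M \to \infty$ we prove the following.
\begin{itemize}
\item Suppose that the tags and lengths are known, or that
$N \ge CM\log(qL)$. If $q-q_* \to +\infty$, almost every message can be
unshuffled exactly. If $q-q_* \to -\infty$, no method locates more than a
vanishing fraction of the chunk boundaries.
\item Suppose that $q \ge (1+\varepsilon)M/e$ and
$N \ge C_\varepsilon\log(qL)$, with tags and lengths unknown. Then all $N$
messages can be unshuffled with high probability if and only if
$q/\min(M^2,\sqrt{MN}) \to \infty$.
\end{itemize}
Our procedures run in polynomial time when $q \ge (1+\varepsilon)M$ and
$N \ge CM\log(qL)$. Otherwise they involve exhaustive search.

We know of no earlier improvement to the alphabet condition of \cite{Huntsman}.
Bee identification \cite{Tandon} and reference-based reordering
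\cite{Weinberger} treat fragments of equal length, so that boundaries are known
in advance. The constant $e$ is familiar from oriented percolation on the
hypercube \cite{Fill}, which corresponds to lengths with distinct subset sums.
Our main task is to show that additive coincidences among the lengths move the
threshold by at most a bounded number of symbols.

In what follows, \S\ref{sec:One} treats one message of known format,
\S\ref{sec:Corpus} treats a corpus of unknown format, and
\S\ref{sec:Percolation} explains the link with percolation. Appendix
\ref{sec:Sums}, which is independent of the other sections, proves the estimates
on partial sums that they use.

\section{\label{sec:One}Unshuffling one message}

\subsection{Problem}

Let $M,q \ge 2$, let $L_1,\dots,L_M$ be distinct positive integers with sum $L$,
and let the \emph{tags} $t_1,\dots,t_M$ be IID uniform on
$\mathbb{Z}/q\mathbb{Z}$. The \emph{format} is $F := \{(L_m,t_m)\}_{m\in[M]}$.
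An \emph{order} $\sigma \in S_M$ lays out the chunks
$\sigma(1),\dots,\sigma(M)$ from left to right. The \emph{offset} $s_\sigma(m)$
is the total length of the chunks before $m$, and
$B(\sigma) := \{s_\sigma(m)\}_{m \in [M]}$ is the set of \emph{boundaries}.
Since the lengths are distinct, $B(\sigma)$ determines $\sigma$.

A message with order $\sigma$ is a word $y=(y_0,\dots,y_{L-1})$ with
$y_{s_\sigma(m)} = t_m$ for all $m$. Its other entries are IID uniform and
independent of the tags.\footnote{In \cite{Huntsman} a set $\mathcal{L}$ of
non-tag loci is randomized in each message, and the other loci are copied from a
uniformly random template. The joint law of the tags and any one message is as
described here for every $\mathcal{L}$.}
Call $\tau \in S_M$ a \emph{parse} of $y$ if $y_{s_\tau(m)}=t_m$ for all $m$.
We are given $F$ and $y$, and want $\sigma$.

Put $\Lambda := M!/q^M$. The letter $C$ denotes a positive absolute constant
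that may change between occurrences. We repeatedly use
\begin{equation}
\label{eq:basic}
(k/e)^k \le k! \le ek(k/e)^k, \qquad
\sum_{b \ge 0} \frac{z^b}{b!^2} \le e^{2\sqrt z}
\end{equation}
for $k \ge 1$ and $z \ge 0$.

\subsection{\label{sec:Counting}Counting parses}

Consider orders $\tau \ne \sigma$. A chunk is \emph{fixed} if it has the same
offset in both, and \emph{moved} otherwise. The points of
$B(\sigma)\cap B(\tau)$ cut $[0,L)$ into fixed chunks and other intervals, which
we call \emph{segments}. If there are $k$ moved chunks and $b$ segments, then
$|B(\sigma)\cap B(\tau)| = M-k+b$.

Each segment has a first chunk in $\sigma$ and a first chunk in $\tau$, its
\emph{$\sigma$-head} and \emph{$\tau$-head}. Drawing an arrow from the former to
the latter gives the \emph{head graph}, a loopless union of disjoint directed
paths and cycles.\footnote{This is analogous to the constraint graphs used for
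random jigsaws \cite{Bordenave,Balister}.}
Let $c$ be its number of cycles. A segment cannot be a single chunk in both
orders, since that chunk would be fixed. Therefore
\begin{equation}
\label{eq:kbc}
3b \le 2k, \qquad 2c \le b, \qquad b+c \le k.
\end{equation}
For $\tau$ to be a parse of a message with order $\sigma$, the tags must agree
along all $b$ arrows, which amounts to $b-c$ independent equations. In addition,
$k-b$ different non-tag entries must take prescribed values. Thus
\begin{equation}
\label{eq:prob}
\PP(\tau \text{ is a parse}) = q^{c-k}.
\end{equation}

\head{Lemma 1}
For every fixed $\sigma$,
\begin{align}
\E\,|\{\text{parses } \tau \ne \sigma\}| &\le C(\Lambda + M/q^2),
\label{eq:first}\\
\E \sum_{\text{parses } \tau} |B(\sigma)\cap B(\tau)| &\le C(\Lambda+M).
\label{eq:overlap}
\end{align}

\head{Proof}
Let $E_{kbc}$ be the expected number of parses with parameters $k,b,c$. The
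segments are $b$ disjoint runs of consecutive chunks of $\sigma$, with $k$
chunks in all. There are $\binom{k-1}{b-1}\binom{M-k+b}{b}$ such
\emph{layouts}. Apply Lemma A2 to the lengths of the moved chunks, with the
$\sigma$-heads as markers. It shows that each layout arises from at most
$C^b k!/k^{b-1+c}$ orders $\tau$ with $c$ cycles. By \eqref{eq:prob},
\begin{equation}
\label{eq:E}
E_{kbc} \le \frac{C^b}{b!}\binom{M-k+b}{b}\frac{k!}{q^k}
\left(\frac qk\right)^c.
\end{equation}

\emph{Terms with $k \le q$.} Bounding the binomial coefficient by $M^b/b!$ gives
\begin{equation}
\label{eq:Esmall}
E_{kbc} \le k e^{1-k}\,\frac{(Ck)^b}{b!^2}
\left(\frac Mq\right)^b\left(\frac kq\right)^{k-b-c}.
\end{equation}
We claim that if $b+c=k$, the right side may be multiplied by $k^3/M$. In this
case \eqref{eq:kbc} forces $b=2k/3$. Hence $b \ge 2$, and some segment $I$ is a
single chunk $m$ of $\tau$. In $\sigma$, the chunk $m$ lies in a segment
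$J \ne I$. To specify the layout, give the numbers of $\sigma$-chunks in the
successive segments, the index of $I$, the rank of $m$ among the moved chunks of
$\sigma$, and the starting chunks of all segments except $J$. The length of $I$
then identifies $m$, which locates $J$. So the number of layouts is at most
\[
\binom{k-1}{b-1}\frac{bk\,M^{b-1}}{(b-1)!}
\le \frac{k^3}{M}\binom{k-1}{b-1}\frac{M^b}{b!},
\]
as claimed.

If $q \ge M/3$, then whether or not $b+c=k$ we obtain
\[
E_{kbc} \le \frac{M}{q^2}\, k^4 e^{1-k}\,\frac{(3Ck)^b}{b!^2}.
\]
By \eqref{eq:basic} these terms sum to $O(M/q^2)$, which is also $O(1/M)$. If
$q<M/3$, then \eqref{eq:Esmall} and $k \le q$ bound the sum by $Ce^{C\sqrt M}$.
This is $O(\Lambda/M)$, because $\Lambda \ge (3/e)^M$. As overlaps are at most
$M$, in both cases these terms obey \eqref{eq:first} and \eqref{eq:overlap}.

\emph{Terms with $k>q$.} Put $f := M-k$. Since $(q/k)^c \le 1$ and
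$\binom{f+b}{b} \le (2f)^b/b!+(2e)^b$, it follows from \eqref{eq:E} and
\eqref{eq:basic} that
\begin{equation}
\label{eq:Elarge}
\sum_{b,c}(f+b)E_{kbc} \le Ce^{C\sqrt f}\,\frac{k!}{q^k}.
\end{equation}
Pairing $i$ with $M+k+1-i$ shows that $\prod_{i=k+1}^M i \ge (qM)^{f/2}$, so
$k!/q^k \le \Lambda(q/M)^{f/2}$. If $q \le 0.4M$, the sum of \eqref{eq:Elarge}
over $k$ is therefore $O(\Lambda)$. If $0.4M<q<M$, then
$k!/q^k \le \Lambda \le eM(0.4e)^{-M}$. As $0.4e>1$, the sum is $O(1/M)$, hence
$O(M/q^2)$.

Finally, $\tau=\sigma$ contributes $M$ to \eqref{eq:overlap}. \done

\subsection{Finding $\sigma$}

The first estimate of Lemma 1 says when the parse is unique. The second gives a
converse by the change of measure that is standard for planted problems (compare
the all-or-nothing results of \cite{NilesWeed}).

\head{Theorem 1}
Let the lengths be distinct.
\begin{enumerate}
\item[(a)] For every fixed $\sigma$, the probability that $\sigma$ is not the
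only parse of $y$ is at most $C(\Lambda+M/q^2)$.
\item[(b)] If $\sigma$ is uniform and $\hat B$ is any set of at most $M$
positions computed from $F$ and $y$, then
\[
\E\,|\hat B\cap B(\sigma)| \le C\big(\sqrt M+M/\sqrt\Lambda\big).
\]
\end{enumerate}
In particular, as $M\to\infty$, the bound in (a) tends to zero if
$q-q_*\to+\infty$, and the bound in (b) is $o(M)$ if $q-q_*\to-\infty$.

\head{Proof}
Part (a) follows from \eqref{eq:first}. For (b), let $\QQ$ be the law under
which the tags $t$ and the word $y$ are independent and uniform. Then
\begin{equation}
\label{eq:change}
\PP(\sigma,t,y)=\Lambda^{-1}\,\QQ(t,y)\cdot 1[\sigma\text{ is a parse of }y].
\end{equation}
Let $Z_p$ count the parses that have $p$ as a boundary. By \eqref{eq:change} and
\eqref{eq:overlap},
\[
\E_\QQ\sum_p Z_p^2
=\Lambda\,\E\!\!\sum_{\text{parses }\tau}\!\!|B(\sigma)\cap B(\tau)|
\le C\Lambda(\Lambda+M).
\]
Using \eqref{eq:change} again and then the Cauchy--Schwarz inequality,
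\[
\E\,|\hat B\cap B(\sigma)|=\frac1\Lambda\,\E_\QQ\sum_{p\in\hat B}Z_p
\le\frac{\sqrt{CM\Lambda(\Lambda+M)}}{\Lambda}.
\]
For the last assertion, note that $\Lambda=(q_*/q)^M$ and $q_*\le M$. By
Bernoulli's inequality, $\Lambda^{-1}\ge1+q-q_*$ if $q \ge q_*$, and
$\Lambda\ge1+q_*-q$ if $q \le q_*$. \done

\subsection{Remarks}

A \emph{partial parse} is a sequence of distinct chunks which, laid out from
offset $0$, has all its tags in agreement with $y$. Backtracking finds all
parses by visiting exactly the partial parses. It is efficient within a constant
factor of the threshold.

\head{Proposition 1}
If the lengths are distinct, $\sigma$ is uniform and $q\ge(1+\varepsilon)M$ with
$\varepsilon>0$, the expected number of partial parses is $O_\varepsilon(M^2)$.

\head{Proof}
Every partial parse arises by appending fixed chunks to one that is empty or
ends in a moved chunk, and each of the latter has at most $M+1$ such extensions.
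So consider sequences $\tau$ with $f$ fixed and $r \ge 1$ moved chunks, the last
of which is moved. Put $k:=M-f$. Define segments and the head graph as in
\S\ref{sec:Counting}, letting the last segment run from the last common boundary
to $L$. Every cycle includes a segment whose $\tau$-head is shorter than its
$\sigma$-head. Unless it is the last segment, it holds at least two chunks of
$\tau$. Hence $r\ge b+c-1$.

There are $M!/(k-r)!$ sequences $\tau$ of $f+r$ chunks. In each, the segments
can be laid out in
$\binom{r-1}{b-1}\binom{f+b-1}{b-1}\le(rM)^{b-1}/(b-1)!^2$ ways. By Lemma A2,
now with the $\tau$-heads as markers, each layout arises from at most
$C^bk!/k^{b-1+c}$ of the $M!$ orders $\sigma$. As in \eqref{eq:prob}, $\tau$ is
then a partial parse with probability $q^{c-r}$. The expected count for given
$f,r,b,c$ is thus at most
\[
\frac{C^b(rM)^{b-1}}{(b-1)!^2}\cdot\frac{k^{r-b+1-c}}{q^{r-c}}
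\le\frac{C^br^{b-1}}{(b-1)!^2}\left(\frac Mq\right)^{r-c}.
\]
Since $c\le b/2 \le r/2$, the sum over $r,b,c$ is $O_\varepsilon(1)$ by
\eqref{eq:basic}. There are at most $M$ values of $f$. \done

\section{\label{sec:Corpus}Unshuffling a corpus}

\subsection{Problem}

Now let $A$ be a matrix whose $N$ columns are messages with a common format $F$.
We take their orders $\sigma_1,\dots,\sigma_N$ to be IID uniform, and their
non-tag entries to be independent across columns. We call this the \emph{opaque}
case. It is the restricted prefix model of \cite{Huntsman} with uniform orders
and with nothing conserved except the tags.

We are given only $A$, $M$ and $q$. To \emph{unshuffle} column $n$ is to output
$B(\sigma_n)$, or equivalently $\sigma_n$ with chunks named by their lengths.
Unshuffling is \emph{perfect} if it succeeds on every column. Asymptotic
statements refer to $M\to\infty$, with $q$, $N$ and the lengths depending
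arbitrarily on $M$.

\subsection{Finding $F$}

Put $\mu:=\lceil4\log M/\log\log M\rceil$. Call a format \emph{admissible} if it
has $M$ distinct lengths with sum $L$ and uses no tag more than $\mu$ times. For
$q\ge M/3$, the true format fails to be admissible with probability at most
$\binom{M}{\mu+1}q^{-\mu}\le M3^\mu/\mu!=o(1)$.

\head{Lemma 2}
In the opaque case with distinct lengths, let $q\ge M/3$ and $N\ge CM\log(qL)$.
With probability $1-o(1)$, $F$ is the set of pairs $(\ell,a)$ with $1\le\ell<L$
such that $a$ has relative frequency above $1/q+1/(2M)$ in row $L-\ell$ of $A$.

\head{Proof}
Condition on an admissible $F$. Then $\PP(y_{L-\ell}=a)$ equals
\[
\frac{1-\PP(L-\ell\in B(\sigma))}{q}+\sum_{m:\,t_m=a}\PP(s_\sigma(m)=L-\ell).
\]
The first term is $1/q-O(M^{-2})$ by Lemma A1. To evaluate the summand for $m$,
order the other chunks and then insert $m$ into one of $M$ slots. The summand is
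$1/M$ if $L_m=\ell$. Otherwise $L-\ell$ must be a proper partial sum of the
other lengths, and Lemma A1 bounds the summand by $O(M^{-2})$. Thus
\[
\PP(y_{L-\ell}=a)=\frac1q+\frac{1[(\ell,a)\in F]}{M}
+O\!\left(\frac{\mu}{M^2}\right).
\]
These probabilities are $O(1/M)$, so Chernoff's bound shows that each pair is
misclassified with probability at most $2e^{-N/(CM)}$. There are fewer than $qL$
pairs. \done

Slightly above the threshold, logarithmically many messages are enough. The
reason is that a wrong format is unlikely to parse even one of them.

\head{Lemma 3}
Fix $\varepsilon>0$, let $M$ be sufficiently large, and let
$q\ge(1+\varepsilon)M/e$. Let $F$ and $F'$ be fixed admissible formats with
$d:=|F\setminus F'|\ge1$. A message with format $F$ and uniform order has a
parse in the format $F'$ with probability at most $(1+\varepsilon)^{-d/5}$.

\head{Proof}
Regard chunks as (length, tag) pairs. Call an order $\sigma$ of $F$ and an order
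$\tau$ of $F'$ \emph{compatible} if their tags agree at every common boundary. A
chunk is fixed if it belongs to both formats and has the same offset in both
orders. Each order then has the same number $k\ge d$ of moved chunks. Define the
$b$ segments and their heads as before, and put $j:=k-b$. In a compatible pair
no segment is a single chunk in both orders, so $j\ge b/2$ and $j\ge k/3$.

The expected number of parses in the format $F'$ is
\begin{equation}
\label{eq:wrong}
\frac1{M!}\sum_{(\sigma,\tau)\text{ compatible}}q^{-j}.
\end{equation}
Let $w$ be the number of segments holding at least two chunks of $\tau$. Either
$w\ge b/2$, or the same holds with $\sigma$ in place of $\tau$. Since
\eqref{eq:wrong} and our hypotheses are symmetric in $F$ and $F'$, we may assume
$w\ge b/2$ at the cost of a factor of $2$.

\emph{Terms with $k>M^{0.9}$.} Fix $\sigma,k,b,w$. There are at most
$M^{2b}/b!^2$ layouts, each of which determines the moved chunks of $F'$, and at
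most $\mu^b$ choices of $\tau$-heads. Listing the other $j$ moved chunks from
left to right determines $\tau$, and can be done in $j!$ ways. Alternatively, we
can choose the $w$ segments that receive these chunks and the number that each
receives, in at most $2^bM^w/w!$ ways. The last chunk of each such segment is
determined by its length, so there are then at most $j!/w!$ lists. The number of
orders $\tau$ is therefore at most $j!\,H$, where
\[
H:=\frac{(M^2\mu)^b}{b!^2}\min\left(1,\frac{2^bM^w}{w!^2}\right).
\]
If $b\le M^{0.85}$, then $H\le e^{o(k)}$. If $b>M^{0.85}$, then
\[
H\le(2e^2\mu M^{0.3})^b\,(4e^2M^{-0.7})^{b/2}\le1.
\]
Also $j!/q^j\le ej(1+\varepsilon)^{-j}$ and $j\ge k/3$. Summing over $k,b,w$,
these terms contribute at most
\begin{equation}
\label{eq:wronglarge}
(1+\varepsilon)^{-\max(d,\,M^{0.9})/4}.
\end{equation}

\emph{Terms with $k\le M^{0.9}$.} Record each segment as a pair of lists: its
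$\sigma$-chunks and its $\tau$-chunks. Call the unordered set of these $b$ pairs
the \emph{pattern}. The pattern and $\sigma$ determine $\tau$. The fraction of
orders $\sigma$ that contain $b$ given disjoint lists, with $k$ chunks in all,
as runs is $(M-j)!/M!\le(e/M)^j$. So each pattern contributes at most
$(e/M)^{2j}$ to \eqref{eq:wrong}.

To count patterns, consider the head graph on all $k+d$ moved chunks of
$F\cup F'$, isolated vertices included. Suppose that it has $c$ cycles and that
$h \le d$ arrows end in $F'\setminus F$. These arrows lie on no cycle, so
$2c\le b-h$. The graph has $k+d-b+c$ components. The $d$ chunks of
$F\setminus F'$ have no incoming arrow and so lie in different components, and
$d-h$ chunks of $F'\setminus F$ are isolated. Hence at most
\[
D:=j+c-d+h
\]
components lie wholly in $F\cap F'$. We can name one vertex from each of them in
at most $\sum_{n\le D}M^n/n!\le e^k(M/k)^D$ ways.

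Now explore the graph by a fixed rule, starting from the named vertices and the
chunks of $F\triangle F'$. At each vertex and for each of the two directions,
record whether there is no new arrow, a new arrow that completes a cycle, or
some other new arrow. An arrow that completes a cycle joins the two ends of a
known path. Each of the other $b-c$ arrows has at most $\mu$ possible other
ends, by compatibility. So there are at most $C^k\mu^{b-c}(M/k)^D$ graphs.

Given the graph, the $\sigma$-lists can be completed in at most $2^kj!$ ways.
The $\tau$-lists can then be completed in at most $2^kj!/w!$ ways, since last
chunks are again determined by their lengths. As $j!\le k^j$, the patterns with
given $k,b,c,h,w$ contribute at most
\begin{equation}
\label{eq:pattern}
\frac{C^k\mu^{b-c}}{w!}\left(\frac kM\right)^g,\qquad g:=2j-D=j-c+d-h.
\end{equation}
From $2c\le b-h$, $h\le d$ and $j\ge b/2$ we get
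\[
g\ge(j-b/2)+d/2 \ge d/2,\qquad g\ge b/2-c.
\]
Together with $w\ge b/2$, these give $k\le3w+g$ and $b-c\le w+g$. In particular,
at most $(3w+g+1)^4\le C^{w+g}$ tuples $(k,b,c,h)$ correspond to given $w$ and
$g$. Since $e^{C\mu}=M^{o(1)}$, the sum of \eqref{eq:pattern} is at most
\begin{equation}
\label{eq:wrongsmall}
\sum_{w\ge1}\frac{(C\mu)^w}{w!}\sum_{g\ge d/2}(C\mu M^{-0.1})^g\le M^{-d/25}.
\end{equation}
For large $M$, twice the sum of \eqref{eq:wronglarge} and \eqref{eq:wrongsmall}
is at most $(1+\varepsilon)^{-d/5}$ for all $d \ge 1$. \done

\subsection{Solving the opaque unshuffling problem}

More messages make the format easier to learn, but each is also another chance
for an ambiguity. The next lemma measures this effect.

\head{Lemma 4}
In the opaque case with distinct lengths and $q\ge M/3$, any method, even one
that is given $F$, fails to unshuffle perfectly with probability at least
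\begin{equation}
\label{eq:lower}
\big(1-e^{-M^2/(96q)}\big)\big(1-e^{-MN/(192q^2)}\big).
\end{equation}

\head{Proof}
Let $r$ be the largest number of disjoint pairs of chunks with equal tags.
Reveal the tags one at a time, and note that $r$ is at least half the number of
repeats. At each of the last $\lfloor M/2\rfloor$ steps, either there have
already been at least $M/4$ repeats, or the next tag is a repeat with
probability at least $M/(4q)$. So the number of repeats stochastically dominates
$\min(M/4,X)$, where $X$ is binomial with mean at least $M^2/(12q)$. We have
$M/4 \ge M^2/(24q)$ and $\PP(X\le\E X/2)\le e^{-\E X/8}$. Hence
$r\ge M^2/(48q)$ with probability at least $1-e^{-M^2/(96q)}$.

Condition on the tags, and fix $r$ such pairs $(m,m')$. For each, consider the
event that in a given column $m'$ immediately follows $m$, and the entry at
$s_\sigma(m)+L_{m'}$ equals their common tag. Because $L_m\ne L_{m'}$, this is a
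non-tag entry of one of the two chunks. Each event thus has probability
$1/(Mq)$, and any two occur together with probability $1/(M(M-1)q^2)$. By
Bonferroni's inequality, at least one occurs with probability at least
$r/(2Mq)$. Exchanging $m$ and $m'$ then gives a second parse.

By \eqref{eq:change}, given $F$ and $A$ the orders are independent, and each is
uniform on the parses of its column. So, given the tags, any method succeeds
with probability at most $(1-r/(4Mq))^N$. This yields \eqref{eq:lower}. \done

We can now assemble the results for a corpus.

\head{Theorem 2}
Consider the opaque case with distinct lengths and unknown format, and let
$M\to\infty$.
\begin{enumerate}
\item[(a)] If $q-q_*\to+\infty$ and $N\ge CM\log(qL)$, an expected fraction
$1-o(1)$ of the columns can be unshuffled.
\item[(b)] If $q-q_*\to-\infty$, then for any $N$, any method that proposes $M$
boundaries per column finds an expected fraction $o(1)$ of the true boundaries.
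\item[(c)] Fix $\varepsilon>0$, and let $q\ge(1+\varepsilon)M/e$ and
$N\ge15\log(qL)/\log(1+\varepsilon)$. Perfect unshuffling is possible with
probability $1-o(1)$ if and only if
\begin{equation}
\label{eq:ratio}
\frac{q}{\min(M^2,\sqrt{MN})}\to\infty.
\end{equation}
If this ratio tends to zero, every method fails with probability $1-o(1)$.
\end{enumerate}

\head{Proof}
Part (a) follows from Lemma 2 and Theorem 1(a). Part (b) follows from Theorem
1(b), since the columns are independent given $F$.

For (c), condition on an admissible $F$. At most $(MqL)^d\le(qL)^{2d}$
admissible formats $F'$ have $|F\setminus F'|=d$. By Lemma 3, each of them
parses all $N$ columns with probability at most
$(1+\varepsilon)^{-dN/5}\le(qL)^{-3d}$. Summing over $d \ge 1$ shows that, with
probability $1-o(1)$, $F$ is the only admissible format that parses every
column. It can thus be found by exhaustive search.

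Parses are unique if the tags are distinct. By this and Theorem 1(a), the
unconditional probability that some column has a second parse in the format $F$
is at most
\[
\min\left(\frac{M^2}{2q},\ CN\Big(\Lambda+\frac{M}{q^2}\Big)\right).
\]
The quantity $\Lambda q^2$ is nonincreasing in $q$ and is $o(1)$ at
$q=(1+\varepsilon)M/e$, so $\Lambda\le M/q^2$ for large $M$. Hence
\eqref{eq:ratio} is sufficient. Conversely, \eqref{eq:lower} stays away from
zero along any subsequence on which the ratio is bounded, and it tends to one if
the ratio tends to zero. \done

In particular, when $L=e^{o(M)}$, a suitable corpus size $N=o(M)$ permits
perfect unshuffling already for $q = \lceil(1+\varepsilon)M/e\rceil$. By (b),
the constant $1/e$ cannot be lowered for any corpus size.

\subsection{\label{sec:CorpusRemarks}Remarks}

If $q\ge(1+\varepsilon)M$ and $N\ge CM\log(qL)$, the positive statements of
Theorem 2 are attained in time polynomial in the size of $A$. Read off $F$ by
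Lemma 2 and backtrack in each column, giving up after $NM^3$ partial parses in
total. By Proposition 1 and Markov's inequality, this limit is reached with
probability $o(1)$.

The hypothesis of distinct lengths cannot simply be dropped.

\head{Proposition 2}
In the opaque case with all lengths equal, any method, even one that is given
the tags and $\sigma_1$, fails to find $\sigma_2,\dots,\sigma_N$ with
probability at least $(1-e^{-M(M-1)/(2q)})(1-2^{1-N})$.

\head{Proof}
The first factor is a lower bound on the probability that two tags coincide. The
corresponding chunks can then be exchanged in each column independently without
changing the likelihood. \done

So for $N\ge2$, a guarantee covering all lists of lengths needs $q\gg M^2$. In
that range the tags are distinct with high probability, which is the
\emph{distinguished prefix} case of \cite{Huntsman}.

\section{\label{sec:Percolation}Percolation problems}

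Parsing can be read as oriented percolation. Identify the subsets of $[M]$ with
the vertices of a hypercube, and declare the edge from $S$ to $S\cup\{m\}$ open
if $y$ has the symbol $t_m$ at position $\sum_{m'\in S}L_{m'}$. The parses are
the open increasing paths from $\varnothing$ to $[M]$. Under the law $\QQ$ of
\eqref{eq:change}, each edge is open with probability $1/q$. For independent
edges, Fill and Pemantle \cite{Fill} showed that such paths appear at edge
probability $e/M$; see also \cite{Anastos}. Lemma 1 follows the usual
second-moment strategy for that problem, which sorts pairs of paths by the
stretches on which they differ.

Lengths with distinct subset sums, which serve as an example in
\cite{Huntsman}, come closest to independence, because different vertices
consult different positions. At the other extreme, $L_m=m$ folds the $2^M$
vertices onto about $M^2/2$ positions. The folding makes little difference. The
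number $Z$ of parses has $\E_\QQ Z=\Lambda$. Moreover $M/q^2\le C(1+\Lambda)$,
as one sees by separating $q \ge M/3$ from $q<M/3$. So \eqref{eq:change} and
\eqref{eq:first} give $\E_\QQ Z^2\le C\Lambda(1+\Lambda)$, and therefore
\begin{equation}
C^{-1}\min(1,\Lambda)\le\QQ(Z>0)\le\min(1,\Lambda)
\end{equation}
for every list of distinct lengths and every $q \ge 2$.

This picture also suggests a computational question. For $q = \alpha M$ with
$1/e<\alpha<1$, the true parse is unique with high probability, yet vertices
near the bottom of the cube have more than one open outgoing edge on average. We
do not know whether the parse can be found in polynomial time in this range when
$L$ is polynomial in $M$.

\appendices

\section{\label{sec:Sums}Partial sums}

Recent anti-concentration bounds for sampling without replacement concern a sum
with a prescribed number of terms \cite{Berger,Pham}. We need to bound the chance
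of hitting a point after any number of terms. The argument is a weighted form of
Lubell's chain counting \cite{Lubell}.

\head{Lemma A1}
Let $X_1,\dots,X_R$ be a uniformly random ordering of $R$ distinct positive
numbers, and put $T_j:=X_1+\dots+X_j$. There is an absolute constant $K \ge 1$
such that for every $p$,
\[
\PP(T_j=p\text{ for some }1\le j<R)\le K/R.
\]

\head{Proof}
We may assume $R\ge2$ and $p>0$. By reversing the order, it suffices to treat
$j\le R/2$. Let $\rho_j:=|\{i\ge j:X_i\ge X_j\}|$. Condition on
$X_1,\dots,X_{j-1}$. If $p-T_{j-1}$ is one of the remaining numbers, the
conditional expectation of $\rho_j1[T_j=p]$ is the fraction of the remaining
numbers that are at least $p-T_{j-1}$. Otherwise it is zero. Consequently
\begin{equation}
\label{eq:LYM}
\sum_j\E\big(\rho_j1[T_j=p]\big)\le\sum_j\PP(T_{j-1}<p\le T_j)\le1.
\end{equation}

Call the largest $\lceil R/2\rceil$ numbers \emph{long}. Let $G_j$ be the event
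that $T_j=p$ and at most $3j/4$ of $X_1,\dots,X_j$ are long. It depends only on
the set $\{X_1,\dots,X_j\}$. Given such a set, $X_j$ is not long with
probability at least $1/4$, and in that case $\rho_j\ge R/2-3j/4\ge R/8$. So
\eqref{eq:LYM} gives $\sum_{j\le R/2}\PP(G_j)\le32/R$.

If $T_j=p$ but $G_j$ fails, more than $3j/4-1$ of the first $j-1$ numbers are
long. At most two thirds of all the numbers are long, so this has probability at
most $Ce^{-j/C}$ by Hoeffding's inequality.\footnote{The mean of $n$ draws
without replacement from a population of zeros and ones exceeds the population
mean by $\delta$ or more with probability at most $e^{-2n\delta^2}$
\cite{Hoeffding}.}
Given the first $j-1$ numbers, $T_j=p$ has probability at most
$1/(R-j+1)\le2/R$. Summing over $j$ finishes the proof. \done

Now take $k$ distinct positive numbers and $b$ intervals of prescribed lengths.
A \emph{filling} distributes all the numbers into $b$ nonempty ordered lists,
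one per interval, each summing to the length of its interval. Suppose that each
interval has a \emph{marker}, which is one of the $k$ numbers and does not exceed
the length of the interval, and that the markers are distinct. A filling defines
a directed graph, with an arrow from the marker of each interval to the first
number in its list.

\head{Lemma A2}
At most $C^bk!/k^{b-1+c}$ fillings have a graph with exactly $c$ cycles of
length at least two.

\head{Proof}
Given such a filling, call an interval \emph{single} if it holds one number.
Call any other interval \emph{light} if it holds at most $k/(2b)$ numbers, and
\emph{heavy} otherwise. Process the single, then the light, then the heavy
intervals, in a fixed order within each class.\footnote{Holding back a large
block so that many numbers remain unexposed is a device also used in
\cite{Nguyen}.}
When $u$ intervals remain to be processed, the count $R$ of remaining numbers
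satisfies
\begin{equation}
\label{eq:urn}
R\ge uk/(2b).
\end{equation}
Indeed, if $k\le2b$ this follows from $R\ge u$. If $k>2b$, then either all
remaining intervals are heavy, or no heavy interval has been processed and
$R\ge k/2$.

In each of the $c$ cycles, call the interval that is processed last
\emph{closing}. The interval with the largest marker in a cycle begins with a
number smaller than that marker, so it is not single. Since single intervals
come first, no closing interval is single. Furthermore, the first number of a
closing interval is determined by the lists processed earlier: follow their
arrows backward from its marker as far as possible.

The \emph{type} of a filling records the class of each interval and whether it
is closing. There are at most $6^b$ types, and we fix one. Concatenating the
lists in processing order maps the fillings of this type injectively to
orderings of the $k$ numbers. We bound the probability that a uniform ordering
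lies in the image by revealing it one interval at a time. Suppose that the part
revealed so far agrees with some filling of this type, so that \eqref{eq:urn}
holds.
\begin{itemize}
\item An interval that is neither last nor closing requires a proper partial sum
of the remaining numbers to take a given value. By Lemma A1 this has probability
at most $K/R$.
\item A closing interval that is not last requires a given first number and
then, as it is not single, a given proper partial sum of the other $R-1$. This
has probability at most $K/(R(R-1))\le2K/R^2$.
\item If the last interval is closing, its first number is correct with
probability at most $1/R$.
\end{itemize}
We have collected $b-1+c$ factors of $1/R$, at most two for each $u \in [b]$,
and each is at most $(2/k)(b/u)$. Since $b/u\ge1$ and
$\prod_{u=1}^b(b/u)\le e^b$, the probability is at most
$(2K)^be^{2b}(2/k)^{b-1+c}$. Multiplying by $6^bk!$ and using $c\le b$ gives the
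bound. \done

\end{document}
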